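# Online Self-Concordant Minimization on Asymmetric Sets: The Price of Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization on a convex body with losses that are 1-self-concordant barriers, whose gradients may be unbounded. Suppose that regret $\sqrt{\nu T}$ is achievable for every time horizon $T$. Can mirror descent, with the best regularizer, achieve the same up to logarithmic factors? It can for online portfolio selection and for learning quantum states. We determine the worst-case answer in terms of the *asymmetry* $s$ of the body.

1. Mirror descent is not universal. For arbitrarily large $s$, there is a polytope of dimension $\mathrm{poly}(s)$ on which the minimax regret is $\tilde\Theta(\sqrt{\nu T})$ over a long range of horizons. At the larger of these horizons, *every* regularizer yields regret $\Omega(\sqrt{s\nu T})$.
2. On the same polytope, the linearized regret of *every algorithm* is $\Omega(\sqrt{s\nu T})$.
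3. The factor $\sqrt s$ is tight. On every convex body, some regularizer yields regret $\tilde O(\sqrt{s\nu T})$.

## 1 Introduction

Online portfolio selection (OPS) and online learning of quantum states have logarithmic losses, which are not Lipschitz. Tsai, Cheng, and Li [18] handled both problems by viewing the losses as relatively smooth self-concordant barriers. They proved that online mirror descent (OMD) has regret $\tilde O(\sqrt{dT})$ for $d$ assets and for $d\times d$ density matrices. They also remarked that their bounds are probably suboptimal for this loss class, since exponential weights attain logarithmic regret.

In another sense, these two bounds are optimal. In either problem, a guarantee $\sqrt{\nu T}$ that holds for all $T$ requires $\nu=\Omega(d)$, whatever the algorithm (Proposition 2). So OMD attains the best coefficient of $\sqrt T$ up to logarithms. Similarly, mirror descent attains the optimal dimension-free rate $\tilde O(\sqrt T)$ on the Euclidean ball [15]. For Lipschitz losses on symmetric sets, some regularizer is always nearly optimal [8, 17]. This suggests a question.

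> For self-concordant barrier losses on an arbitrary convex body, does some regularizer always attain the best coefficient of $\sqrt T$?

The answer depends on the asymmetry $s$ of the body, defined in Section 3.3. We prove the following.

1. The answer is no. There are polytopes on which mirror descent loses a factor $\tilde\Omega(\sqrt s)$, which is polynomial in the dimension (Theorem 4). The lower bound concerns the actual regret and holds for every regularizer. It applies at horizons where the minimax regret itself still grows like $\sqrt T$.
2. On these polytopes, every algorithm loses the same factor in linearized regret (Theorem 4). Hence, no analysis that starts by replacing the losses with their tangents can attain the minimax rate.
3. On every convex body, mirror descent loses at most a factor $O(\sqrt s\log^2(sT))$ (Theorem 5).

The simplex and the set of density matrices have $s=d$, yet mirror descent loses only logarithmic factors there. Our results show that this is a property of those two sets and does not follow from the loss class.

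**Notation.** We write $[n]=\{1,\dots,n\}$, and $v(i)$ for the $i$-th entry of a vector $v$. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. The oscillation of a function is its supremum minus its infimum. For a convex function $h$ and $a,b\ge0$, define

$$J_h(x,x'):=h(x)+h(x')-2h\Big(\frac{x+x'}2\Big),\qquad \chi(a,b):=\frac{(a-b)^2}{a+b},\qquad \chi(0,0):=0.$$

The function $\chi$ is positively homogeneous and subadditive.

## 2 Related Work

### 2.1 Logarithmic Losses on Convex Sets

Logarithmic regret is achievable for OPS [7, 10] and for quantum states [20]. See [12] for a lower bound in the quantum case. Among first-order methods, a self-concordant barrier regularizer with parameter $\vartheta$ gives regret $\tilde O(\sqrt{\vartheta T})$ [1, 13, 15]. Tsai, Cheng, and Li [18] moved the barrier assumption from the regularizer to the losses, and Tsai, Lin, and Li [19] obtained data-dependent bounds. These works give sufficient conditions on a regularizer. We compare the best regularizer with the best algorithm.

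### 2.2 Universality of Mirror Descent

The closest work is that of Srebro, Sridharan, and Tewari [17]. Building on Pisier [14], they showed that mirror descent is nearly optimal when the constraint set and the set of gradients are bounded and centrally symmetric. Gatmiry, Schneider, and Jegelka [8] obtained the optimal coefficient of $\sqrt T$ up to a constant in that setting. In our setting, the possible gradients form an asymmetric set that depends on the current iterate.

### 2.3 Sequential Probability Assignment

The minimax regret of forecasting with the logarithmic loss has been bounded through sequential covers [4, 15, 21]. Jia, Polyanskiy, and Rakhlin [11] use a Hellinger-type metric and a matching scale-sensitive dimension. The proof of Theorem 5 uses a similar geometry. It also uses the encoding of mistakes from [3], sequential chaining [16], and the martingale construction of regularizers from [14, 17]. Forecasters in this literature need not play a point of the constraint set.

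## 3 Problem Formulations and Preliminaries

### 3.1 Online Self-Concordant Minimization

Let $\mathcal X$ be a convex body of positive dimension. Interiors and gradients are taken in its affine hull. In round $t$, Learner announces $x_t\in\mathcal X$, and Reality announces a 1-self-concordant barrier $f_t$ whose domain contains $\operatorname{int}\mathcal X$. That is, $f=f_t$ satisfies

$$|D^3f(x)[v,v,v]|\le2\langle v,\nabla^2f(x)v\rangle^{3/2},\qquad \langle\nabla f(x),v\rangle^2\le\langle v,\nabla^2f(x)v\rangle .$$

The regret against $u$ is $R_T(u):=\sum_{t=1}^T(f_t(x_t)-f_t(u))$, and $R_T$ is its supremum over $u\in\operatorname{int}\mathcal X$. The minimax regret $V_T$ is the infimum of the worst-case $R_T$ over deterministic algorithms, which may know $T$.

Let $\mathcal L$ be the set of nonzero affine functions that are non-negative on $\mathcal X$. We use two properties of the loss class.

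First, $-\log\ell$ is a valid loss for every $\ell\in\mathcal L$. Thus an algorithm with finite worst-case regret plays only interior points, and Reality can stop early by playing constant losses. Our lower bounds use only losses of this form, so by continuity their comparators may lie on the boundary.

Second, $\mathrm e^{-f_t}$ is concave. Put $a_t:=-\nabla f_t(x_t)$ and $g_t(u):=1+\langle a_t,u-x_t\rangle$. Then

$$g_t\in\mathcal L,\qquad f_t(x_t)-f_t(u)\le\log g_t(u).\tag{1}$$

The *linearized regret* is $\max_{u\in\mathcal X}\sum_t(g_t(u)-1)$.

### 3.2 Mirror Descent

**Definition 1.** A *mirror descent algorithm* is specified by a proper closed convex function $h$ with domain in $\mathcal X$ and a selection

$$x(G)\in\operatorname*{arg\,max}_x\ \langle G,x\rangle-h(x).$$

It plays $x_t=x(a_1+\dots+a_{t-1})$. The regularizer $h$ absorbs the learning rate and may depend on $T$.

This is the lazy form, also called follow the regularized leader with linearized losses. It covers OMD as defined in [18], with any Legendre function $h$ and constant learning rate $\eta$, whenever the worst-case regret is finite. Indeed, the iterates are then interior, so $\nabla h(x_{t+1})=\nabla h(x_t)+\eta a_t$ for $t<T$. This is Definition 1 with the regularizer $(h-\langle\nabla h(x_1),\cdot\rangle)/\eta$ restricted to $\mathcal X$.

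### 3.3 Asymmetry

Define

$$s:=\min_{z\in\operatorname{int}\mathcal X}\ \max_{\ell\in\mathcal L,\ u\in\mathcal X}\frac{\ell(u)}{\ell(z)}.$$

This is one plus Minkowski's measure of asymmetry. It equals $2$ for centrally symmetric bodies. It equals $d$ for the simplex on $d$ assets and for the $d\times d$ density matrices.

**Proposition 2.** *If $\nu\ge1$ and $V_n\le\sqrt{\nu n}$ for all $n\le s$, then $s\le6\nu$.*

*Proof.* Let $n=\lfloor s/\mathrm e\rfloor$, which we may assume is positive. In each round, Reality picks $\ell_t\in\mathcal L$ and $u_t\in\mathcal X$ with $\ell_t(u_t)\ge s\ell_t(x_t)$, and plays $-\log\ell_t$. The regret against the average of $u_1,\dots,u_n$ is at least $n\log(s/n)\ge n$. Hence $n\le\nu$ and $s<\mathrm e(\nu+1)\le 6\nu$. ∎

## 4 Main Results

### 4.1 A Regret Bound with an Anchor

Both of our upper bounds use the following lemma. Its algorithm mixes each iterate with an *anchor* $z$, as Helmbold et al. [9] do with the uniform portfolio.

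**Lemma 3.** *Let $\Pi$ be compact and convex, and let $\Lambda:\Pi\to\mathcal X$ be affine. Write $\ell(\pi)$ for $\ell(\Lambda\pi)$. Let $h:\Pi\to\mathbb R$ be closed and convex with oscillation at most $H$. Let $z\in\operatorname{int}\mathcal X$ and $\gamma>0$. Suppose that*

$$\chi(\ell(\pi),\ell(\pi'))\le\ell(z)\,J_h(\pi,\pi')\tag{2}$$

*for all $\ell\in\mathcal L$ and $\pi,\pi'\in\Pi$ with $|\ell(\pi)-\ell(\pi')|>\gamma\ell(z)$. Set $\eta=\gamma/(1+\gamma)$ and play*

$$x_t=\frac{\Lambda\pi_t+\gamma z}{1+\gamma},\qquad \pi_t\in\operatorname*{arg\,min}_{\Pi}F_t,\qquad F_t:=h-\eta\sum_{\tau<t}g_\tau .$$

*Then $R_T(u)\le\gamma T+H/\gamma$ for all $u\in\Lambda\Pi\cap\operatorname{int}\mathcal X$.*

*Proof.* Let $\ell=g_t/g_t(z)$, $a=\ell(\pi_t)$, and $b=\ell(\pi_{t+1})$. Since $g_t(x_t)=1$,

$$\eta g_t(\pi_{t+1})-\gamma=\frac{\gamma(b-a-\gamma)}{a+\gamma}=a+b-(a+\gamma)-\frac{ab}{a+\gamma}\le(\sqrt a-\sqrt b)^2\le\chi(a,b).$$

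The left side is non-positive unless $b-a>\gamma$. By (2), it is therefore at most $J_h(\pi_t,\pi_{t+1})$.

Comparing $\pi_t$ with the midpoint of $\pi_t$ and $\pi_{t+1}$ gives $F_t(\pi_{t+1})-F_t(\pi_t)\ge J_h(\pi_t,\pi_{t+1})$. Hence $\min F_{t+1}\ge\min F_t-\gamma$. Summing over $t$ gives $\eta\sum_tg_t(u)\le H+\gamma T$. By (1) and Jensen's inequality,

$$R_T(u)\le T\log\Big[(1+\gamma)\Big(1+\frac H{\gamma T}\Big)\Big]\le\gamma T+\frac H\gamma .\qquad∎$$

When $\Pi=\mathcal X$ and $\Lambda$ is the identity, this algorithm is mirror descent with the regularizer $x\mapsto h((1+\gamma)x-\gamma z)/\gamma$.

### 4.2 Mirror Descent Is Not Universal

**Theorem 4.** *Let $m\ge4$ be a power of two and $\nu=m^{10}$. There is a polytope $\mathcal X$ of dimension $O(m^{40})$ and asymmetry at most $m+1$ with the following properties.*

1. *$V_n\le C\sqrt{\nu n}\log m$ for all $n$, and $V_n\ge c\sqrt{\nu n}$ for $\nu\le n\le m^{40}$.*
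2. *For every $T\ge m^{31}$, every mirror descent algorithm has worst-case regret at least $2^{-15}\sqrt{m\nu T}$.*
3. *For every $T\ge m\nu$, every algorithm has worst-case linearized regret at least $c\sqrt{m\nu T}$.*

We describe the polytope here. Item 1 is proved in Appendix A, and items 2 and 3 in Appendix B.

**The tree.** Take the complete $m$-ary tree of depth $m$. Let $\mathcal V$ be its set of non-root nodes. A *family* is the set of children of one node. A vector in $\mathbb R^{\mathcal V}$ is *centered* if it sums to zero on every family, and *centering* subtracts the family averages.

Let $r=m^9$, so that $\nu=rm$. A *marked path* is a vector in $\mathbb R^{\mathcal V\times[r]}$ whose entries are $\pm1$ at the nodes of one root-to-leaf path and zero elsewhere. Let $\mathcal Y$ be the convex hull of the marked paths.

**Dimension reduction.** For $N\ge2$ and $\varepsilon\in(0,1)$, there is an $N\times N$ matrix of rank $O(\varepsilon^{-2}\log N)$ with unit diagonal and all other entries in $[-\varepsilon,\varepsilon]$. This standard fact follows from Hoeffding's inequality for the Gram matrix of normalized random sign vectors; see [2].

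Let $Q$ be such a matrix on $\mathbb R^{\mathcal V\times[r]}$ with $\varepsilon=1/(\nu m^2)$. Let $P$ be such a matrix on $\mathbb R^{\mathcal V}$ with $\varepsilon=1/(8m^4)$, followed by centering. Then

$$\|Qy-y\|_\infty\le m^{-2}\quad(y\in\mathcal Y),\qquad \|Pp-p\|_\infty\le\frac1{4m}\quad(p\text{ centered},\ \|p\|_1\le m^3).\tag{3}$$

The range $\mathcal E$ of $P$ has dimension $O(m^9\log m)$, and $Q$ has rank $O(m^{25}\log m)$.

**The polytope.** Let $\mathcal Z$ be the product of $\nu$ unit $\ell_1$-balls of dimension $m^{30}$. Its only role is to give the lower bound in item 1. Define $\mathcal X$ as the set of $(p,y,q)\in\mathcal E\times Q\mathcal Y\times\mathcal Z$ at which

$$\ell_v:=\frac1m+p(v)\ge0,\qquad \ell^\pm_{v,j}:=\frac2m+p(v)\pm y(v,j)\ge0,\qquad\forall v\in\mathcal V,\ j\in[r].$$

The origin is an interior point. By Farkas' lemma, every $\ell\in\mathcal L$ is a non-negative combination of three kinds of *generators*:

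- the functions $\ell_v$;
- the functions $\ell^\pm_{v,j}$;
- affine functions of $(y,q)$ that are non-negative on the symmetric polytope $Q\mathcal Y\times\mathcal Z$.

On $\mathcal X$, we have $\ell_v\le1$ and $\ell^\pm_{v,j}\le2+2/m$. A generator of the third kind is at most twice its value at the origin. Hence

$$\max_{\mathcal X}\ell\le(m+1)\,\ell(0),\qquad\forall\ell\in\mathcal L,\tag{4}$$

which bounds the asymmetry.

**Interpretation.** Reality can test all $m$ children of a node before choosing which one the comparator visits. Linearization credits the comparator for all these tests, which involve $m\nu$ coordinates along the way to a leaf.

Against any one comparator, however, a suitable anchor and regularizer in Lemma 3 give regret $\tilde O(\sqrt{\nu T})$, because a unit of mass cannot split widely at many levels of the tree. Exp-concavity lets Learner aggregate these choices cheaply. Mirror descent has to commit to one regularizer.

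### 4.3 A Matching Upper Bound

**Theorem 5.** *Let $\mathcal X$ be any convex body with asymmetry $s$, and let $\nu\ge1$. Suppose that $V_n\le\sqrt{\nu n}$ for all $n\le sT$. Then some mirror descent algorithm satisfies*

$$R_T\le C\sqrt{s\nu T}\,\log^2(sT).$$

The proof is in Appendix C. By Theorem 4, the factor $\sqrt s$ cannot be improved beyond logarithms. By Proposition 2, the bound is always $\tilde O(\nu\sqrt T)$, so using mirror descent at most squares $\nu$, up to logarithms.

## 5 Concluding Remarks

For self-concordant barrier losses, mirror descent can miss the best coefficient of $\sqrt T$ by a factor $\sqrt s$, and by no more, up to logarithms. On the polytopes of Theorem 4, attaining even the optimal square-root rate requires using the curvature of the losses.

Our results have three limitations.

1. The regularizer in Theorem 5 is not explicit, and we make no claim about its computational cost.
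2. For time-varying regularizers, our lower bound covers only the linearized regret.
3. We have not optimized the exponents in Theorem 4. In terms of $\nu$ alone, the worst-case regret of the best mirror descent algorithm lies between $\nu^{0.55}\sqrt T$ and $\nu\sqrt T$ for large $T$, up to logarithms. We do not know the exact exponent.

## A Proof of Theorem 4, Item 1

### A.1 Upper Bound

For $n\le\nu$, playing the origin gives regret at most $n\log(m+1)$ by (4), which suffices. Assume $n>\nu$. We construct finitely many instances of Lemma 3 and aggregate them.

**Profiles.** An *atom* is a pair consisting of a marked path and a vertex of $\mathcal Z$. The logarithm of the number of atoms is $O(\nu\log m)$. For a distribution $\pi$ on atoms, let $(y_\pi,q_\pi)$ be its mean, and let $\phi_\pi(v)$ be the probability that the path visits $v$.

The *profile* $\beta$ of $\pi$ rounds each $\max\{\phi_\pi(v),m^{-2}\}$ up to a power of two. Call $v$ *heavy* if $\beta(v)>m^{-2}$, and *light* otherwise. There are at most $m^3$ heavy nodes, so the logarithm of the number of profiles is $O(m^4\log m)$.

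For a family $F$, let $S_F$ be the sum of $\sqrt{\beta(v)}$ over its heavy nodes. We claim that

$$\sum_FS_F^2\le16\,m\log_2^2m.\tag{5}$$

Fix one of the $2\log_2m$ possible heavy values $b$. Let $n_b(F)$ count the nodes of $F$ with $\beta(v)=b$. These nodes belong to the rooted subtree $\{v:\phi_\pi(v)>b/2\}$, which has at most $2/b$ leaves. Therefore

$$\sum_Fn_b(F)\le\frac{2m}b,\qquad\sum_F(n_b(F)-1)_+\le\frac2b.$$

Since $k^2\le k+m(k-1)_+$ for integers $0\le k\le m$, we get $\sum_Fb\,n_b(F)^2\le4m$. The Cauchy–Schwarz inequality over $b$ now gives (5).

**Anchors.** Put $\zeta(v)=\sqrt{\beta(v)}/S_F$ for a heavy node $v\in F$, and $\zeta(v)=0$ for light nodes. Let $p^\circ=(\zeta-1/m)/2$ on families containing a heavy node, and $p^\circ=0$ elsewhere. This vector is centered, and $\|p^\circ\|_1\le m^3$. By (3), the point $z=(Pp^\circ,0,0)$ lies in $\operatorname{int}\mathcal X$ and satisfies

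$$\ell^\pm_{v,j}(z)\ge\frac{\zeta(v)}2+\frac1m.\tag{6}$$

**Regularizers.** Let $\mathcal P=\{p\in\mathcal E:p(v)\ge-1/m\ \forall v\}$. For $p\in\mathcal P$ and a profile $\beta$, define

$$\Lambda\pi=(p,Qy_\pi,q_\pi),\qquad\Pi=\{\pi:\phi_\pi\le\beta,\ \Lambda\pi\in\mathcal X\}.$$

The set $\Pi$ is nonempty, because it contains the symmetrization of any distribution with profile $\beta$. With $\psi(t)=t\log t$, let

$$h(\pi)=10\sum_i\psi(\pi(i))+\sum_{v\text{ heavy}}\frac4{\zeta(v)}\sum_{j,\pm}\psi\big(\ell^\pm_{v,j}(\pi)\big).$$

For $|t|\le1$, we have $t^2\le\psi(1+t)+\psi(1-t)\le2t^2$. In particular, $J_\psi\ge\chi/2$. Hence

$$\bar\chi:=\sum_i\chi(\pi(i),\pi'(i))\le\frac{J_h(\pi,\pi')}5.$$

We verify (2) for all $\pi,\pi'\in\Pi$. By homogeneity and subadditivity of $\chi$, it suffices to check the generators.

- Each $\ell_v$ is constant on $\Pi$.
- A generator of the third kind has the form $\ell(\pi)=\sum_i\pi(i)b_i$ with $0\le b_i\le2\ell(z)$. Hence $\chi(\ell(\pi),\ell(\pi'))\le2\ell(z)\bar\chi$.
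- For $\ell=\ell^\pm_{v,j}$ with $v$ heavy, we have $\chi(\ell(\pi),\ell(\pi'))\le\zeta(v)J_h(\pi,\pi')/2$, and (6) applies.
- For $\ell=\ell^\pm_{v,j}$ with $v$ light, write $(Qy_\pi)(v,j)=\sum_i\pi(i)b_i$. By (3), $|b_i|\le\mathbf 1\{i\text{ visits }v\}+m^{-2}$. Thus $\ell\ge1/m-2/m^2\ge1/(2m)$ on $\Pi$. By Cauchy–Schwarz,
$$(\ell(\pi)-\ell(\pi'))^2\le\bar\chi\sum_i(\pi(i)+\pi'(i))\,b_i^2\le\frac{5\bar\chi}{m^2}.$$
Hence $\chi(\ell(\pi),\ell(\pi'))\le5\bar\chi/m$, and (6) applies.

Next, we bound the oscillation of $h$. Fix a heavy $v$ and $j\in[r]$. The number $a=2/m+p(v)$ is constant on $\Pi$. The number $t=(Qy_\pi)(v,j)$ satisfies $|t|\le\min\{a,2\beta(v)\}$. Hence

$$0\le\psi(a+t)+\psi(a-t)-2\psi(a)\le\frac{2t^2}a\le4\beta(v).$$

By (5), the oscillation of $h$ is at most

$$C\nu\log m+16r\sum_{v\text{ heavy}}\frac{\beta(v)}{\zeta(v)}=C\nu\log m+16r\sum_FS_F^2\le C\nu\log^2m.$$

With $\gamma=\sqrt{\nu/n}\,\log m$, Lemma 3 gives regret at most $C\sqrt{\nu n}\log m$ against the interior points of $\mathcal X$ that lie in $\Lambda\Pi$.

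**Aggregation.** Within $\mathcal E$, the set $\mathcal P$ lies between the $\ell_\infty$-balls of radii $1/m$ and $1$. It has a $1/(mn)$-net $\mathcal N\subseteq\mathcal P$ of size at most $(1+2mn)^{\dim\mathcal E}$.

Run the above algorithm for every $p\in\mathcal N$ and every profile, each with gradients taken at its own iterates. Play the exponentially weighted average of their iterates. Since each $\mathrm e^{-f_t}$ is concave, the regret to every instance is at most the logarithm of their number [6, Section 3.3]. As $n>\nu$, this logarithm is

$$O\big(m^9\log m\cdot\log(mn)\big)=O\big(\sqrt{\nu n}\log m\big).$$

It remains to approximate a comparator $u=(p,Qy_\pi,q_\pi)\in\operatorname{int}\mathcal X$, which we do as in [5]. Choose $p'\in\mathcal N$ within $1/(mn)$ of $(1-1/n)p$. Then $p'=(1-1/n)p+p''/n$ for some $p''\in\mathcal P$. Put

$$u'=\Big(1-\frac1n\Big)u+\frac1n\,(p'',0,0).$$

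By concavity of $\mathrm e^{-f_t}$, the total loss of $u'$ exceeds that of $u$ by at most $-n\log(1-1/n)\le2$.

Negating an atom drawn from $\pi$ with probability $1/(2n)$ preserves $\phi_\pi$ and multiplies the mean by $1-1/n$. So $u'$ belongs to $\Lambda\Pi$ for the instance given by $p'$ and the profile of $\pi$. The upper bound follows.

### A.2 Lower Bound

Let $k$ be the largest power of two with $k\le n/\nu$. For each of the $\nu$ blocks $q^{(i)}$ of $q$, Reality runs through the rows $b$ of a $k\times k$ Hadamard matrix, padded with zeros. She plays $-\log(1+\epsilon_b\langle b,q^{(i)}\rangle)$, with the sign $\epsilon_b$ chosen so that Learner's loss is non-negative.

The comparator $q^{(i)}=k^{-3/2}\sum_b\epsilon_bb$ has Euclidean norm $k^{-1/2}$, and hence $\ell_1$-norm at most $1$. The regret against it is at least $\nu k\log(1+k^{-1/2})\ge c\sqrt{\nu n}$. ∎

## B Proof of Theorem 4, Items 2 and 3

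### B.1 A Family of Martingales

For a leaf $\lambda$, let $p^\lambda$ be the centering of the indicator vector of its path. Then $\|p^\lambda\|_1\le2m$. For $\sigma\in[-1,1]^{\mathcal V\times[r]}$, let $\sigma^\lambda\in\mathcal Y$ agree with $\sigma$ on that path and vanish elsewhere.

The point $\frac12(Pp^\lambda,Q\sigma^\lambda,0)$ lies in $\mathcal X$. Indeed, let $\iota(v)$ indicate whether $v$ is on the path. By (3), the coordinates of this point satisfy

$$p(v)\ge\frac{\iota(v)}2-\frac5{8m},\qquad|y(v,j)|\le\frac{\iota(v)}2+\frac1{2m^2}.$$

For a node $w$, let $x_{w,\sigma}$ be the average of $\frac14(Pp^\lambda,Q\sigma^\lambda,0)$ over the leaves $\lambda$ below $w$. Then $x_{w,\sigma}\in\frac12\mathcal X$. For an internal node $w$, the following hold.

- **(a)** The point $x_{w,\sigma}$ is affine in $\sigma$ and is the average of $x_{v,\sigma}$ over the children $v$ of $w$.
- **(b)** For fixed $j$, the $2m$ functions $\ell^\pm_{v,j}$ indexed by the children $v$ of $w$ sum to $4$ on $\mathcal X$. By (3), each takes a value in $[1/m,3/m]$ at $x_{w,\sigma}$.
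- **(c)** For a child $v$ of $w$, adding $t$ to $\sigma(v,j)$ adds $\pm t/(4m)$ to $\ell^\pm_{v,j}(x_{w,\sigma})$, because $Q$ has unit diagonal.

Both proofs use the same schedule. Start at the root with $\sigma=0$. At the current node $w$, run one *phase* for each $j\in[r]$. A phase changes the entries $\sigma(v,j)$ of the children $v$ of $w$ by mean-zero increments. After these $r$ phases, move to a uniformly random child, and stop at a leaf.

There are $\nu$ phases, and $x_{w,\sigma}$ is a martingale by (a). Within a phase, a child $v$ is *active* if $|\sigma(v,j)|\le1/2$. For $i=(v,\epsilon)$ with $\epsilon=\pm1$, we write $\ell_i=\ell^\epsilon_{v,j}$.

### B.2 Linearized Regret

Let $n=\lfloor T/\nu\rfloor\ge m$ and $\theta=\sqrt{m/(8n)}\le1/2$. Each phase lasts $n$ rounds.

Let $M$ be the current point $x_{w,\sigma}$. Reality draws $i=(v,\epsilon)$ with probability $\mu_i=\ell_i(M)/4$ and plays $-\log\ell_i$. If $v$ is active, she adds $\epsilon\theta/(m\ell_i(M))$ to $\sigma(v,j)$. This increment has mean zero and magnitude at most $\theta$.

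Let $M'$ be the new point. By (b) and (c), $\ell_i(M')\ge(1+\delta_i)\ell_i(M)$, where $\delta_i=\theta/36$ if $v$ is active and $\delta_i=0$ otherwise. Conditionally on the past, Cauchy–Schwarz and (b) give

$$\mathsf E\,\frac{\ell_i(M')}{\ell_i(x_t)}\ge\sum_i\frac{\mu_i^2(1+\delta_i)}{\ell_i(x_t)/4}\ge\Big(\sum_i\mu_i\sqrt{1+\delta_i}\Big)^2\ge1+\frac23\sum_i\mu_i\delta_i.$$

Throughout the phase, $\mathsf E\sum_v\sigma(v,j)^2\le n\theta^2=m/8$, with the sum over the children of $w$. So at least $m/2$ children are active in expectation. Since $\mu_i\ge1/(4m)$, we obtain $\mathsf E\,g_t(M')\ge1+\theta/216$.

By the martingale property, the same holds with $M'$ replaced by the final point of the schedule. The expected linearized regret against that point is at least $n\nu\theta/216\ge c\sqrt{m\nu T}$. This proves item 3. ∎

### B.3 Actual Regret of Mirror Descent

Let $\rho=2^{-15}\sqrt{m\nu/T}$, so that $\rho\le2^{-15}m^{-10}$. Suppose for contradiction that some mirror descent algorithm has worst-case regret at most $\rho T$.

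Let $\Phi$ be the convex conjugate of its regularizer, normalized so that $\Phi(0)=0$. Then $x(G)\in\partial\Phi(G)$. Define

$$D(G,a):=\Phi(G+a)-\Phi(G)-\langle a,x(G)\rangle\ge0.$$

Let $\|a\|$ be the oscillation of $\langle a,\cdot\rangle$ on $\mathcal X$, and let $\mathcal B=\{G:\|G\|\le T/4\}$.

To *play $a$* means to announce the loss $-\log(1+\langle a,\cdot-x_t\rangle)$. This is allowed when the argument of the logarithm is non-negative on $\mathcal X$, and in particular when $\|a\|\le1$.

**Step 1: A bounded convex function.** Fix $G\in\mathcal B$, and let $u$ maximize $\langle G,\cdot\rangle$ on $\mathcal X$. Play $G/T$ in every round. The numbers $e_t=\langle G/T,u-x_t\rangle$ lie in $[0,1]$. By convexity of $\Phi$,

$$\rho T\ge\sum_t\log(1+e_t)\ge\frac12\sum_te_t\ge\frac12\big(\langle G,u\rangle-\Phi(G)\big).$$

Hence the convex function $\tilde h(x):=\max_{G\in\mathcal B}\,(\langle G,x\rangle-\Phi(G))$ satisfies

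$$0\le\tilde h\le2\rho T\quad\text{on }\mathcal X.\tag{7}$$

Let $x\in\frac12\mathcal X$, and let $G$ attain the maximum defining $\tilde h(x)$. For all $u\in\mathcal X$,

$$\langle G,u/2\rangle\le\tilde h(x+u/2)-\tilde h(x)\le2\rho T.$$

Applying (4) to $\max_{\mathcal X}\langle G,\cdot\rangle-\langle G,\cdot\rangle$ gives $\|G\|\le4(m+1)\rho T\le T/8$. So $G$ is interior to $\mathcal B$, and $x\in\partial\Phi(G)$.

**Step 2: Loops.** A *loop* at $G$ is an allowed sequence of plays that starts from the cumulative vector $G$ and sums to zero. We claim that a loop at $G\in\mathcal B$ of length $n\le T/4$ has regret at most $4n\rho$ against $x(G)$.

Reality reaches $G$ from $0$ in $\lceil T/4\rceil$ equal steps. Each has non-negative regret against $x(G)$, since $\langle G,x(G)-x(\tau G)\rangle\ge0$ for $0\le\tau<1$ by monotonicity. She then repeats the loop at least $T/(4n)$ times. The iterates are the same in every repetition, so the claim follows.

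**Step 3: Stability.** Let $G\in\mathcal B$ and $\|a\|\le1$. The loop $(a,-a)$ has regret $\log(1+e)$, where $e=\langle a,x(G+a)-x(G)\rangle\in[0,1]$. By Step 2, $D(G,a)\le e\le16\rho$.

Thus, for $\|a\|,\|b\|\le1/2$ and $x'\in\partial\Phi(G+a)$,

$$\langle b,x'\rangle\le\Phi(G+a+b)-\Phi(G+a)\le\langle b,x(G)\rangle+16\rho.$$

Subdividing a segment, we obtain for all $G,G'\in\mathcal B$, $x'\in\partial\Phi(G')$, and $b$ that

$$|\langle b,x'-x(G)\rangle|\le32\rho\,\|b\|\,\big(2\|G'-G\|+1\big).\tag{8}$$

**Step 4: A random loop.** Fix a phase and a point $x=x_{w,\sigma}$. Take $G$ from Step 1. The $2m$ vectors $b_i=(m/4)\nabla\ell_i$ sum to zero and satisfy $\|b_i\|\le m$.

Draw $m^2$ of these vectors independently and uniformly, and let $S$ be their sum. Append further vectors until every index has appeared as often as the most frequently drawn one. The resulting sequence $a_1,\dots,a_n$ sums to zero, and $n\le2m^3$. Each draw count has mean $m/2$, and the variances of the counts sum to at most $m^2$. Hence $\mathsf En\le2m(m/2+m)=3m^2$.

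Put $G_t=G+a_1+\dots+a_t$ and $x_t=x(G_{t-1})$. Every $G_t$ is within $2m^4$ of $G$, and so lies in $\mathcal B$. By (8), both $|\langle b_i,x_t-x(G)\rangle|$ and $|\langle b_i,x-x(G)\rangle|$ are at most

$$160\rho m^5\le\sqrt\rho\le\frac18.$$

Together with (b), this gives $(m/4)\ell_i(x_t)\le3/4+1/4=1$. So every play is allowed, and the sequence is a loop.

Let $e_t=\langle a_t,x(G)-x_t\rangle$. Then $\log(1+e_t)\ge e_t-e_t^2\ge e_t-\rho$. Since the plays sum to zero, $\sum_te_t=\sum_tD(G_{t-1},a_t)$. By Step 2, this sum is at most $5n\rho$. Its terms are non-negative, and the first $m^2$ plays are independent with mean zero. Therefore

$$\mathsf E\,\Phi(G+S)-\Phi(G)=\mathsf E\sum_{t\le m^2}D(G_{t-1},a_t)\le15m^2\rho.\tag{9}$$

**Step 5: Growth of $\tilde h$.** Let $\theta=512\rho$, so that $m^2\theta\le1/2$. Suppose that at least $m/2$ children are active in $\sigma$. For each of the $m^2$ draws $(v,\epsilon)$ in Step 4 with $v$ among these children, add $\epsilon\theta$ to $\sigma(v,j)$. Call the result $\sigma'$, and let $x'=x_{w,\sigma'}$.

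Then $\mathsf Ex'=x$. By (c) and independence of the draws,

$$\mathsf E\langle S,x'-x\rangle\ge m^2\cdot\frac12\cdot\frac m4\cdot\frac\theta{4m}=16m^2\rho.$$

Use $G+S$ in the definition of $\tilde h(x')$ and apply (9). This gives

$$\mathsf E\,\tilde h(x')\ge\tilde h(x)+m^2\rho.$$

Meanwhile, the expected increase of $\|\sigma\|_2^2$ lies between $m^2\theta^2/2$ and $m^2\theta^2$.

In each phase, repeat this update until fewer than $m/2$ children are active. This happens almost surely, since $\|\sigma\|_2^2$ is bounded. Moving to a random child cannot decrease the expectation of $\tilde h$, by (a) and Jensen's inequality. Therefore

$$\tilde h(x_{w,\sigma})-\frac\rho{\theta^2}\|\sigma\|_2^2$$

is a bounded submartingale along the whole schedule.

Each phase adds at least $m/8$ to $\|\sigma\|_2^2$. Optional stopping and (7) give $2\rho T\ge\rho\,m\nu/(8\theta^2)$. That is, $\rho\ge2^{-11}\sqrt{m\nu/T}$, which contradicts the choice of $\rho$. This proves item 2. ∎

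## C Proof of Theorem 5

Let $z$ attain the minimum defining $s$. Let $L$ be the largest integer with $17\nu4^L\le sT$. If $L<2$, then playing $z$ in every round, which is mirror descent, has regret at most $T\log s\le C\sqrt{\nu T}\log s$. Assume $L\ge2$.

An *effect* is a nonconstant affine function $\ell:\mathcal X\to[0,1]$. For $0\le j<L$, define

$$\varphi_j(a):=\min\{a,2^{-j}\}-\min\{a,2^{-j-1}\}.$$

### C.1 Small Regret Gives Short Descriptions

A *decoder* is a deterministic online procedure. In each round, it reads an effect and a message and outputs a number. A message is either blank or one of $2^{L+1}$ symbols.

**Lemma 6.** *For $j\ge0$ and $j+2\le k\le L$, there is a decoder with the following property. For every $u\in\operatorname{int}\mathcal X$ and every finite sequence of effects $\ell_t$, some message sequence with at most $16\nu2^{-j}4^k$ non-blank entries makes every output $o_t$ satisfy*

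$$\max\{0,\ \varphi_j(\ell_t(u))-2^{-k}\}\le o_t\le\varphi_j(\ell_t(u)).$$

*Proof.* Put $b=2^j$, $\Delta=2^{-k}$, $K=\lceil16\nu/(b\Delta^2)\rceil$, and $n=Kb$. Then $16\nu/\Delta^2\le n\le sT$, so $V_n\le n\Delta/4$. The decoder maintains a copy of an algorithm whose worst-case regret over $n$ rounds is less than $0.3n\Delta$.

Given an effect $\ell$, consider $b+1$ blocks of losses:

- for $i\le b$, block $i$ consists of $i-1$ copies of $-\log(1-\ell)$ followed by $-\log\ell$;
- block $b+1$ consists of $b$ copies of $-\log(1-\ell)$.

Let $-\log\mu(i)$ be the loss that the algorithm would incur on block $i$ from its current state. Let $-\log\mu_a(i)$ be the loss of a fixed point at which $\ell=a$. Both $\mu$ and $\mu_a$ are probability vectors.

Call $a\in[0,1]$ *safe* if $\mu_a(i)<(1+b\Delta/\mathrm e)\,\mu(i)$ for all $i$. Suppose that $\varphi_j(a')-\varphi_j(a)\ge\Delta$. Then $a+\Delta\le\min\{a',1/b\}$, and

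$$\sum_i\max\{\mu_a(i),\mu_{a'}(i)\}\ge1+(1-a)^b-(1-a-\Delta)^b\ge1+\frac{b\Delta}{\mathrm e}.$$

So $a$ and $a'$ are not both safe.

On a blank message, the decoder outputs the infimum of $\varphi_j$ over the safe values. This output is correct whenever $\ell(u)$ is safe.

If $\ell(u)$ is not safe, the message names a block violating the safety condition, together with $\varphi_j(\ell(u))$ rounded down to a multiple of $\Delta$. This needs at most $(b+1)(2^{k-j-1}+1)\le2^{L+1}$ symbols. The decoder outputs the rounded value and feeds the block to the algorithm.

Each such block increases the algorithm's regret against $u$ by at least $\log(1+b\Delta/\mathrm e)\ge0.3b\Delta$. Hence fewer than $K$ blocks are ever fed. On inputs for which this description is undefined, the decoder outputs $0$. ∎

### C.2 A Martingale Inequality

Let $\delta=4(L+1)2^{-L}$. Consider a finite martingale $M_t=M_{t-1}+\epsilon_tv_t$ in $\operatorname{int}\mathcal X$, where the $\epsilon_t$ are independent uniform signs. The vectors $v_t$, and accompanying effects $\ell_t$, depend only on earlier signs. Put $\Delta_t=\langle\nabla\ell_t,v_t\rangle$, and say that round $t$ *counts* if $|\Delta_t|\ge\delta$.

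**Lemma 7.** *It holds that*

$$S:=\mathsf E\sum_{t\text{ counts}}\frac{\Delta_t^2}{\ell_t(M_{t-1})}\le C\nu L^4.$$

*Proof.* All sums over $t$ run over the counting rounds, and $N$ denotes their number. Let $U$ be the final point of the martingale. Put $Z_t=\ell_t(U)$ and $w_t=\Delta_t/\ell_t(M_{t-1})$. Then

$$\mathsf E\sum_t\epsilon_tw_tZ_t=\mathsf E\sum_tw_t^2Z_t=S,\qquad\mathsf E\sum_t|w_t|\le\frac S\delta,\qquad\mathsf EN\le\frac S{\delta^2}.\tag{10}$$

Run the decoders of Lemma 6 on the counting rounds, with the messages for $U$. Denote their outputs by $o_t^{j,k}$, and set $o_t^{j,j+1}=0$. For $j+2\le k\le L$, let $\xi_t^{j,k}=o_t^{j,k}-o_t^{j,k-1}$. Since $a=\min\{a,2^{-L}\}+\sum_j\varphi_j(a)$ on $[0,1]$, we have

$$|\xi_t^{j,k}|\le2^{1-k}\,\mathbf 1\{Z_t>2^{-j-1}\},\qquad\Big|Z_t-\sum_{j,k}\xi_t^{j,k}\Big|\le\frac\delta4.\tag{11}$$

Fix $(j,k)$, and let $\alpha=4^{-L-1}$. Temporarily give the at most two decoders defining $\xi^{j,k}$ independent random messages. Each message is blank with probability $1-\alpha$ and a uniform symbol otherwise. The resulting differences $\tilde\xi_t$ depend only on these messages and on earlier signs. Hence, for every $\lambda>0$,

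$$\mathsf E\exp\Big(\lambda\sum_t\epsilon_tw_t\tilde\xi_t-\frac{\lambda^2}2\sum_tw_t^2\tilde\xi_t^2\Big)\le1.$$

Given the signs, the random messages coincide with those for $U$ with probability at least

$$(1-\alpha)^{2N}\big(\alpha2^{-L-1}\big)^{32\nu2^{-j}4^k}.$$

Restricting to this event and applying Jensen's inequality gives

$$\mathsf E\sum_t\epsilon_tw_t\xi_t^{j,k}\le\frac\lambda2\,\mathsf E\sum_tw_t^2(\xi_t^{j,k})^2+\frac{4\alpha S}{\lambda\delta^2}+\frac{C\nu L\,2^{-j}4^k}\lambda.$$

Choose $\lambda=2^{-j}4^k/(32L)$ and sum over $(j,k)$.

- The first terms total at most $S/4$, by (10), (11), and $\sum_j2^{-j}\mathbf 1\{Z_t>2^{-j-1}\}\le4Z_t$.
- The second terms total at most $S/4$, since $\sum_{j,k}1/\lambda\le16L/3$.
- The third terms total at most $C\nu L^4$.

By (10), the approximation error in (11) contributes at most another $S/4$. Thus $S\le3S/4+C\nu L^4$. Since $S$ is finite, the lemma follows. ∎

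### C.3 The Regularizer

For $x\in\operatorname{int}\mathcal X$, let $B(x)$ be the supremum of $S$ over all such martingales with $M_0=x$ and all choices of effects. By Lemma 7, $0\le B\le C\nu L^4$.

Let $x\pm v\in\operatorname{int}\mathcal X$, let $\ell$ be an effect, and put $\Delta=\langle\nabla\ell,v\rangle$. Joining two martingales by one initial step shows that

$$B(x)\ge\frac{B(x+v)+B(x-v)}2+\mathbf 1\{|\Delta|\ge\delta\}\,\frac{\Delta^2}{\ell(x)}.$$

Hence $-B$ is bounded and midpoint convex, and therefore convex. Moreover,

$$J_{-B}(x,x')\ge\chi(\ell(x),\ell(x'))\quad\text{whenever }|\ell(x)-\ell(x')|>2\delta.$$

The closure of $-B$ is given on $\mathcal X$ by limits along segments from $z$, so it satisfies the same inequality. Let $h$ be $s$ times this closure.

For every nonconstant $\ell\in\mathcal L$, the function $\ell/(s\ell(z))$ is an effect. So $h$ satisfies the hypothesis of Lemma 3 with $\Pi=\mathcal X$, $H=Cs\nu L^4$, and any $\gamma\ge2s\delta$.

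By maximality of $L$, we have $2s\delta\le CL\sqrt{s\nu/T}$. Taking $\gamma=CL^2\sqrt{s\nu/T}$ yields a mirror descent algorithm with

$$R_T\le CL^2\sqrt{s\nu T}\le C\sqrt{s\nu T}\,\log^2(sT).\qquad∎$$
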